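# The cost of never rejecting a step: quasi-polynomial complexity of FISTA with the adaptive non-monotone stepsize strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive non-monotone stepsize strategy (NMS) of Liu, Wang and Liu runs FISTA without backtracking. A step that fails a curvature test is kept, and only the next stepsize is reduced. The function values are known to converge at the rate $O(1/k^2)$, with a constant that depends on the trajectory. We determine the worst case of this constant up to a polynomial factor. Let $\kappa=\lambda_1L_f$ be the product of the initial stepsize and the Lipschitz constant of the gradient, let $R$ bound the initial distance to a minimizer, and let $b=\ln(1/\mu_1)$, where $\mu_1$ is the reduction parameter of NMS. For fixed algorithmic parameters and large $\kappa$, the worst-case error on convex composite problems after $N\ge 1+(\ln\kappa)/b$ iterations is $\kappa^{(\ln\kappa)/b+O(1)}L_fR^2/N^2$. The lower bound holds already for smooth functions of two variables. When the smooth term is quadratic, the dependence on $\kappa$ is polynomial. We also consider gradients whose Lipschitz constant on the ball of radius $r$ is $O(\exp(c\sqrt{\ln r}))$. The function values converge to the minimum on every solvable convex problem of this class if and only if $c<\sqrt{8b}$. All these results hold for both FISTA_NMS and MFISTA_NMS.

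**Keywords** FISTA · Adaptive non-monotone stepsize strategy · Worst-case complexity · Lower bounds · Locally Lipschitz gradient · Convex optimization

**Mathematics Subject Classification** 65K10 · 68Q25 · 90C25 · 90C60

## 1 Introduction

This paper concerns the composite problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x)$$

under three standing assumptions:

(A) $g:\mathbb R^n\to\,]-\infty,+\infty]$ is proper, convex and lower semi-continuous.

(B) $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz continuous on bounded sets.

(C) $F$ has a minimizer $x^*$. We write $F^*=F(x^*)$.

The theorems of Sects. 3 and 4 use the usual stronger form of (B):

(B′) In addition to (B), $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L_f>0$.

Accelerated proximal gradient methods for (P) take the form

$$x_k=\operatorname{prox}_{\lambda_kg}\big(y_k-\lambda_k\nabla f(y_k)\big),\qquad y_{k+1}=x_k+\gamma_k(x_k-x_{k-1}),\tag{1}$$

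where $\operatorname{prox}_{\lambda g}(y)=\arg\min_x\{g(x)+\frac1{2\lambda}\|x-y\|^2\}$. The best known instance is the FISTA of Beck and Teboulle [1], which builds on Nesterov's method [9]. Chambolle and Dossal [2] proposed another choice of $\gamma_k$.

When $L_f$ is unknown, the stepsize is usually found by backtracking. Suppose that the first trial stepsize $\lambda_1$ is too large, so that

$$\kappa:=\lambda_1L_f>1.$$

If rejected stepsizes are halved, FISTA satisfies $F(x_k)-F^*\le 4L_f\|x_0-x^*\|^2/(k+1)^2$ and rejects at most $1+\log_2\kappa$ trial steps in total [1]. Scheinberg, Goldfarb and Bai [11] extended backtracking so that the stepsize can also grow.

Liu, Wang and Liu [7] removed the rejection altogether. After each step, their strategy NMS computes the secant quotient

$$\theta_k=\lambda_k\frac{\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle}{\|x_k-y_k\|^2}\qquad(\theta_k=0\text{ if }x_k=y_k).\tag{2}$$

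If $\theta_k$ exceeds a threshold $\mu_0$, the next stepsize is $\mu_1\lambda_k/\theta_k$, but $x_k$ is kept. Under (B′), they proved that this happens only finitely often. They deduced the rate $O(1/k^2)$ for the resulting algorithms FISTA_NMS and MFISTA_NMS, and faster asymptotic rates under an error bound. Their constant is the value of a Lyapunov function after the last failed test, and it is not estimated in terms of the data.

Similar constants occur for other methods that keep unsuccessful steps. For nonconvex problems, the bound of Yagishita and Ito [13] contains the length of the longest unsuccessful step, and that of Lan, Li and Xu [5] contains the diameter of the domain. The rate of Hoai and Thai [4] holds from an unspecified index on. Explicit bounds without line search are available for differently designed methods, including those of Malitsky and Mishchenko [8], Li and Lan [6], and Suh and Ma [12], but their analyses do not cover NMS. The closest lower bound that we know is due to Yang, Li, Fatkhullin and He [14]. They showed that gradient descent with the prescribed stepsizes $\lambda_1/\sqrt k$ can lose a factor exponential in $\kappa^2$ on smooth nonconvex problems, whereas several adaptive methods lose only a polynomial factor.

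It is therefore natural to ask how much the steps that NMS keeps, and that backtracking would discard, can cost. NMS measures curvature and fails only $O(\ln\kappa)$ times, so one might expect a polynomial factor. We show that the cost is larger. Put $b=\ln(1/\mu_1)$ and fix the parameters of the algorithm, with $\mu_0\le\frac12$. For large $\kappa$ and every $N\ge1+(\ln\kappa)/b$,

$$\sup\big(F(x_N)-F^*\big)=\kappa^{\frac{\ln\kappa}{b}+O(1)}\,\frac{L_fR^2}{N^2},\tag{3}$$

where the supremum is over all problems satisfying (A), (B′), (C) and $\|x_0-x^*\|\le R$. The term $O(1)$ is uniform in $N$. A corresponding estimate holds for the number of iterations needed to reach an accuracy $\varepsilon\le\kappa^{-3}L_fR^2$.

The reason is that $\theta_k$ averages the curvature over the whole step. If $y_k$ lies in a steep region and $x_k$ lands in a flat one, the distance to $x^*$ can grow by a factor of order $\lambda_kL_f$ while $\theta_k$ stays close to $1$. The stepsize then shrinks only by the factor $\mu_1$, and the same event can be repeated about $(\ln\kappa)/b$ times.

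We prove three further results. For quadratic $f$ and arbitrary $g$, the cost is polynomial in $\kappa$. For general $f$, no update of the form $\lambda_{k+1}=\lambda_k\Psi_k(\theta_1,\dots,\theta_k)$ with $\Psi_1(0)\ge1$ makes it polynomial. Finally, NMS tolerates local Lipschitz constants of order $\exp(c\sqrt{\ln r})$ exactly when $c<\sqrt{8b}$.

Section 2 states the algorithm and the properties of its parameters. Section 3 proves the upper bounds, and Sect. 4 proves the lower bounds. Section 5 treats locally Lipschitz gradients, and Sect. 6 concludes.

## 2 Adaptive non-monotone stepsize strategy and its failed steps

We first recall the two methods of [7].

---

**Algorithm 1** FISTA-type algorithm with NMS [7]

**Step 0.** Choose $y_1=x_0\in\mathbb R^n$ and $\lambda_1>0$, and put $t_1=1$.

**Step k.** Compute $x_k$ by (1) and $\theta_k$ by (2). Put

$$\lambda_{k+1}=\begin{cases}\mu_1\lambda_k/\theta_k,&\theta_k>\mu_0,\\ \lambda_k(1+E_k),&\theta_k\le\mu_0.\end{cases}\tag{4}$$

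Compute $t_{k+1}$ by one of the following rules, the same for all $k$:

$$t_{k+1}=\frac{1+\sqrt{1+4(\lambda_k/\lambda_{k+1})t_k^2}}2\qquad\text{(FISTA\_NMS)},\tag{5}$$

$$t_{k+1}=\frac{k+a}{a},\quad a>2\qquad\text{(MFISTA\_NMS)}.\tag{6}$$

Compute $y_{k+1}$ by (1) with $\gamma_k=(t_k-1)/t_{k+1}$.

---

The following assumption is in force throughout.

**Assumption 2.1**

(i) Either $0<\mu_1<\mu_0\le\frac12$, or $f$ is quadratic and $0<\mu_1<\mu_0\le1$.

(ii) The number $E_k\ge0$ is determined by $k$ and by the points and gradients of the first $k$ steps. There is a constant $P$ such that $\prod_{k\ge1}(1+E_k)\le P$ in every run.

This covers every fixed summable sequence $\{E_k\}$, and also the adaptive choice in [7].

The letter $C$ denotes positive constants that depend only on $\mu_0,\mu_1,P$ and, for rule (6), on $a$. Its value may change from line to line.

**Notation 2.1** Step $k$ is *failed* if $\theta_k>\mu_0$, and $\mathcal U$ is the set of failed steps. We put $b=\ln(1/\mu_1)$ and

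$$\delta_k=\begin{cases}\ln(\theta_k/\mu_1),&k\in\mathcal U,\\0,&k\notin\mathcal U,\end{cases}\qquad S_k=\sum_{j=1}^k\delta_j,\qquad \pi_k=\max\Big\{1,\frac{\lambda_{k+1}}{\lambda_k}\Big\},\qquad A_k=\lambda_kt_k^2,$$

with $S_0=0$ and $\pi_0=1$.

**Lemma 2.1** *We have $\prod_k\pi_k\le P$, and $\delta_k\ge\ln(\mu_0/\mu_1)>0$ for $k\in\mathcal U$. Moreover,*

$$\lambda_k\le P\lambda_1e^{-S_{k-1}},\qquad k\ge1.\tag{7}$$

*Under* (B′), *also $\lambda_k\ge\min\{\lambda_1,\mu_1/L_f\}$.*

*Proof* A failed step multiplies the stepsize by $e^{-\delta_k}<\mu_1/\mu_0$, and any other step multiplies it by $1+E_k$. This proves all claims but the last, which is part of [7, Lemma 2.1]. It holds because $\theta_k\le\lambda_kL_f$, so that $\lambda_{k+1}\ge\mu_1/L_f$ whenever the stepsize decreases. □

**Lemma 2.2** *Let $\{\lambda_k\}$ be any positive sequence with $\prod_k\pi_k\le P$, and let $\{t_k\}$ be given by* (5) *or* (6). *Then, for $k\ge1$:*

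(a) *$\lambda_{k+1}t_{k+1}(t_{k+1}-1)\le\pi_kA_k$ and $A_{k+1}\le CA_k$.*

(b) *$A_k\ge C^{-1}k^2\min_{j\le k}\lambda_j$.*

(c) *$0\le\gamma_k\le\pi_k$.*

(d) *There is $\gamma_*\in\,]0,1]$, depending only on $\mu_1,P,a$, such that $\gamma_k\ge\gamma_*$ whenever $k\ge2$ and $\lambda_{k+1}\ge\mu_1\lambda_k/2$.*

*Proof* For rule (6), the claims follow from $k(k+a)\le(k+a-1)^2$, $t_{k+1}\le2t_k$, $t_k\ge k/a$ and $\gamma_k=(k-1)/(k+a)$.

For rule (5), we have $\lambda_{k+1}t_{k+1}(t_{k+1}-1)=A_k$ and $t_{k+1}\ge\frac12(1+\sqrt{1+4/P})$. Hence $1-1/t_k\ge1/C$ for $k\ge2$, and (a) follows. Next,

$$\sqrt{A_{k+1}}=\tfrac12\Big(\sqrt{\lambda_{k+1}}+\sqrt{\lambda_{k+1}+4A_k}\Big)\ge\sqrt{A_k}+\tfrac12\sqrt{\lambda_{k+1}},$$

which gives (b). Finally,

$$t_k\sqrt{\lambda_k/\lambda_{k+1}}\le t_{k+1}\le1+t_k\sqrt{\lambda_k/\lambda_{k+1}}.$$

The left inequality gives $\gamma_k\le\sqrt{\pi_k}\le\pi_k$. Under the hypothesis of (d), the right inequality gives $\gamma_k\ge(1-1/t_k)/(1+\sqrt{2/\mu_1})$. □

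## 3 Upper bounds for FISTA-type algorithms with the adaptive non-monotone stepsize

We estimate the effect of one failed step in terms of the stepsize reduction that it causes, and then sum these estimates. If $x_0=x^*$, all iterates equal $x^*$, so we assume $x_0\ne x^*$.

**Notation 3.1** Put $z_0=x_0$ and $V_0=\|x_0-x^*\|^2$. For $k\ge1$, put

$$v_k=F(x_k)-F^*,\qquad z_k=x_{k-1}+t_k(x_k-x_{k-1}),$$

$$V_k=2A_kv_k+\|z_k-x^*\|^2,\qquad d_k=t_k\|x_k-y_k\|.$$

For $k\ge0$, define $\rho_k>0$ by

$$\rho_k^2=P\Big(V_0+2\sum_{j\in\mathcal U,\ j\le k}\theta_jd_j^2\Big).\tag{8}$$

Let $\mathbb B(r)$ be the closed ball of radius $r$ about $x^*$, and let $L(r)>0$ be a Lipschitz constant of $\nabla f$ on $\mathbb B(r)$.

The sequence $\{\rho_k\}$ is nondecreasing and changes only at failed steps. The definitions give

$$y_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{z_{k-1}}{t_k},\qquad x_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{z_k}{t_k},\qquad d_k=\|z_k-z_{k-1}\|.\tag{9}$$

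### 3.1 The effect of one failed step

The first lemma is the standard FISTA inequality (see [1] and [7, Lemmas 3.2 and 3.3]), written without assuming that the test is passed.

**Lemma 3.1** *Let $\nu=\frac12$ if $f$ is quadratic and $\nu=1$ otherwise. For $k\ge1$,*

$$V_k\le\pi_{k-1}V_{k-1}+(2\nu\theta_k-1)d_k^2.\tag{10}$$

*Consequently, $V_k\le\rho_k^2$ and $x_k,z_k,y_{k+1}\in\mathbb B(\rho_k)$ for all $k\ge0$.*

*Proof* By convexity, or by direct computation when $f$ is quadratic,

$$f(x_k)\le f(y_k)+\langle\nabla f(y_k),x_k-y_k\rangle+\frac{\nu\theta_k}{\lambda_k}\|x_k-y_k\|^2.$$

We also have $(y_k-x_k)/\lambda_k-\nabla f(y_k)\in\partial g(x_k)$. The subgradient inequalities for $f$ at $y_k$ and for $g$ at $x_k$ therefore give, for every $x$,

$$F(x_k)\le F(x)+\frac1{\lambda_k}\langle y_k-x_k,y_k-x\rangle-\frac{1-\nu\theta_k}{\lambda_k}\|x_k-y_k\|^2.$$

Take $x=(1-1/t_k)x_{k-1}+x^*/t_k$, subtract $F^*$ and multiply by $2A_k$. By convexity of $F$ and (9),

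$$2A_kv_k\le2\lambda_kt_k(t_k-1)v_{k-1}+2\langle z_{k-1}-z_k,z_{k-1}-x^*\rangle-2(1-\nu\theta_k)d_k^2,$$

where the first term on the right is absent for $k=1$. The second term equals $\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2+d_k^2$. Lemma 2.2(a) now gives (10).

The last term of (10) is nonpositive for $k\notin\mathcal U$, by Assumption 2.1(i). It is at most $2\theta_kd_k^2$ for $k\in\mathcal U$. Iterating (10) and using $\prod_k\pi_k\le P$, we obtain $V_k\le\rho_k^2$. Thus $z_0,\dots,z_k\in\mathbb B(\rho_k)$. By (9), $x_k$ and $y_{k+1}$ are convex combinations of these points. □

**Lemma 3.2** *The following estimates hold.*

(a) *If $\theta_k<1$, then $d_k\le C(1-\theta_k)^{-1}\rho_{k-1}$.*

(b) *For every $k\ge1$, $d_k\le C\big(1+\lambda_kL(2\rho_{k-1})\big)\rho_{k-1}$.*

(c) *If $f$ is quadratic and $k\ge2$, then $d_k\le C(1+\sqrt{\theta_k})\rho_{k-1}$.*

*Proof* Write $\rho=\rho_{k-1}$, and drop the index $k$ from $x_k,y_k,d_k,t_k,\lambda_k,\theta_k$. Each part uses the elementary implication

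$$M\ge1,\quad d^2\le M\rho(d+\rho)\quad\Longrightarrow\quad d\le2M\rho.\tag{11}$$

(a) We have $V_k\ge\|z_k-x^*\|^2\ge d^2-2\rho d$. Together with (10), this gives $2(1-\theta)d^2\le P\rho^2+2\rho d$. Now apply (11).

(b) Define

$$\tilde f(u)=f(u)-f(x^*)-\langle\nabla f(x^*),u-x^*\rangle,\qquad \tilde g=F-F^*-\tilde f.$$

Both functions are convex and nonnegative, because $-\nabla f(x^*)\in\partial g(x^*)$. Let $x'=x_{k-1}$ if $k\ge2$, and let $x'=x^*$ if $k=1$. By (9) and Lemmas 2.2(a) and 3.1,

$$t\|y-x'\|\le2\rho,\qquad \lambda t^2\big(\tilde f(x')+\tilde g(x')\big)\le C\rho^2.\tag{12}$$

Since $(y-x)/\lambda-\nabla\tilde f(y)\in\partial\tilde g(x)$ and $\tilde g(x)\ge0$,

$$\langle y-x,x'-x\rangle\le\lambda\tilde g(x')+\lambda\langle\nabla\tilde f(y),x'-x\rangle.$$

Multiply by $t^2$ and write $x'-x=(x'-y)+(y-x)$ on the left. Then (12) gives

$$d^2\le2\rho d+C\rho^2+\lambda t^2\langle\nabla\tilde f(y),x'-x\rangle.\tag{13}$$

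Let $L=L(2\rho)$. We have $x',y\in\mathbb B(\rho)$ and $\|\nabla\tilde f(x')\|\le L\rho$, so $x'-\nabla\tilde f(x')/L\in\mathbb B(2\rho)$. The descent lemma on this ball and $\tilde f\ge0$ imply $\|\nabla\tilde f(x')\|^2\le2L\tilde f(x')$. Hence, by (12),

$$\lambda t\|\nabla\tilde f(y)\|\le\lambda t\sqrt{2L\tilde f(x')}+\lambda Lt\|y-x'\|\le C(1+\lambda L)\rho.$$

Also $t\|x'-x\|\le d+2\rho$. Thus (13) yields $d^2\le C(1+\lambda L)\rho(d+\rho)$, and (11) applies.

(c) Let $H$ be the Hessian of $f$, and consider the seminorm $|u|_*=(\lambda t^2\langle Hu,u\rangle)^{1/2}$. By (12) and (2),

$$|x'-x^*|_*\le C\rho,\qquad |y-x|_*=\sqrt\theta\,d.$$

If $k=2$, then $y=x'$. If $k\ge3$, then $t(y-x')=(t_{k-1}-1)(x_{k-1}-x_{k-2})$. Since $\langle H(x_j-x^*),x_j-x^*\rangle\le2v_j$, Lemmas 2.2(a) and 3.1 give

$$|y-x'|_*^2\le4PA_{k-1}(v_{k-1}+v_{k-2})\le C\rho^2.$$

In both cases the last term of (13) is at most

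$$|y-x^*|_*\,|x'-x|_*\le C\rho(\rho+\sqrt\theta\,d),$$

and (11) applies again. □

Interpolating between (a) and (b) gives the estimate that produces the sharp constants.

**Lemma 3.3** *Put $K_k=\ln\big(1+\lambda_kL(2\rho_{k-1})\big)$. For every $k\ge1$,*

$$\ln\frac{\rho_k}{\rho_{k-1}}\le C\delta_k+\frac{\min\{\delta_k,b\}}{b}K_k.\tag{14}$$

*If $f$ is quadratic and $k\ge2$, the last term can be omitted.*

*Proof* For $k\notin\mathcal U$ both sides vanish. Let $k\in\mathcal U$ and $\alpha=\min\{\delta_k,b\}/b\in\,]0,1]$. We claim that

$$d_k\le Ce^{\alpha K_k}\rho_{k-1}.\tag{15}$$

If $\theta_k\ge1$, then $\alpha=1$ and (15) is Lemma 3.2(b). If $\theta_k<1$, then $1-\alpha=b^{-1}\ln(1/\theta_k)$. The weighted geometric mean of the bounds in Lemma 3.2(a) and (b) is

$$d_k\le Ce^{\alpha K_k}(1-\theta_k)^{-(1-\alpha)}\rho_{k-1}.$$

This proves (15), because

$$(1-\alpha)\ln\frac1{1-\theta_k}=\frac1b\ln\frac1{\theta_k}\,\ln\frac1{1-\theta_k}\le\frac1b\cdot\frac{1-\theta_k}{\theta_k}\cdot\frac{\theta_k}{1-\theta_k}=\frac1b.$$

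By (8), (15) and $\theta_k\le e^{\delta_k}$,

$$\rho_k\le\rho_{k-1}+\sqrt{2P\theta_k}\,d_k\le Ce^{\delta_k+\alpha K_k}\rho_{k-1}.$$

Taking logarithms and using $\delta_k\ge\ln(\mu_0/\mu_1)$ gives (14). In the quadratic case, Lemma 3.2(c) gives $\rho_k\le Ce^{\delta_k}\rho_{k-1}$ in the same way. □

### 3.2 The convergence rate in terms of the data

**Theorem 3.1** *Suppose that* (B′) *holds and $\kappa=\lambda_1L_f\ge2$. Then Algorithm 1 satisfies, for every $k\ge1$,*

$$F(x_k)-F^*\le\kappa^{\frac{\ln\kappa}{b}+C}\,\frac{L_f\|x_0-x^*\|^2}{k^2},\qquad \|x_k-x^*\|\le\kappa^{\frac{\ln\kappa}{2b}+C}\|x_0-x^*\|.\tag{16}$$

*If $f$ is quadratic, both powers of $\kappa$ can be replaced by $\kappa^C$.*

*Proof* Take $L(r)=L_f$, and put $K=\ln(2P\kappa/\mu_1)$. By Lemma 2.1, $\lambda_jL_f\ge\mu_1$, and therefore

$$1+\lambda_jL_f\le2\lambda_jL_f/\mu_1\le e^{K-S_{j-1}}.$$

Thus $0\le K_j\le K-S_{j-1}$ for all $j\ge1$. In particular, $S_k\le K$ for all $k$.

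Put $\bar\delta_j=\min\{\delta_j,b\}$ and $\bar S_k=\sum_{j\le k}\bar\delta_j\le S_k$. Then

$$\sum_{j=1}^k\bar\delta_jK_j\le\sum_{j=1}^k\bar\delta_j(K-\bar S_{j-1})=K\bar S_k-\frac{\bar S_k^2}2+\frac12\sum_{j=1}^k\bar\delta_j^2\le\frac{K^2}2+\frac{bK}2.$$

Summing (14), we obtain

$$\ln\frac{\rho_k}{\rho_0}\le\frac{K^2}{2b}+CK\le\frac{(\ln\kappa)^2}{2b}+C\ln\kappa.$$

If $f$ is quadratic, Lemma 3.3 gives instead $\ln(\rho_k/\rho_0)\le CS_k+K_1\le C\ln\kappa$.

Finally, $\rho_0=\sqrt P\|x_0-x^*\|$. Lemmas 3.1 and 2.2(b) give $\|x_k-x^*\|\le\rho_k$ and $v_k\le\rho_k^2/(2A_k)\le CL_f\rho_k^2/k^2$, which completes the proof. □

**Remark 3.1** The polynomial bound applies, for example, to $l_1$-regularized least squares. Some power of $\kappa$ is necessary for quadratic $f$. Indeed, for $f(x)=L_fx^2/2$ and $g=0$, we have $F(x_1)=(\kappa-1)^2L_fx_0^2/2$.

## 4 Lower bounds for FISTA-type algorithms with the adaptive non-monotone stepsize

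From now on $\mu_0\le\frac12$. All examples have $g=0$.

### 4.1 A function with prescribed secant quotients

We construct a function of one variable on which the iterates oscillate with rapidly growing amplitude, although the secant quotients stay close to $1$. Since the quotients are prescribed, the stepsizes are known before the function is built.

**Lemma 4.1** *Let $J\in\{3,4,\dots\}\cup\{\infty\}$ and $s>0$. Let $\{\lambda_k\}_{k\ge1}$, $\{\gamma_k\}_{k\ge2}$ and $\{\ell_k\}_{k\ge2}$ be positive sequences, and let $\gamma_1=0$. Suppose that $\lambda_1\le\lambda_2$, that $\{\ell_k\}$ is nondecreasing, and that*

$$\ell_k\min\{1,\gamma_k\}\min\{\lambda_k,\lambda_{k+1}\}\ge8(k+1)^2,\qquad2\le k<J.\tag{17}$$

*Then there is a differentiable convex function $\phi:\mathbb R\to\mathbb R$, strongly convex near its unique minimizer $x^*$, with the following properties. Let $x_k,y_k$ be generated by* (1) *with $f=\phi$, $g=0$ and $y_1=x_0=0$, and put $D_k=(-1)^k(x_k-x_{k-1})$.*

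(a) *$\phi'=-s$ on $[x_0,x_2]$, $\theta_1=\theta_2=0$, and $\theta_k=1+k^{-2}$ for $3\le k\le J$. Also $|\phi'(x_k)|\ge s$ for $0\le k\le J$.*

(b) *$D_2=\lambda_2s$, $|x_0-x^*|\le3D_2$, and $D_{k+1}\ge\frac12\lambda_{k+1}\ell_k\gamma_kD_k$ for $2\le k<J$.*

(c) *For $3\le k\le J$,*

$$(-1)^k(x_k-x^*)\ge D_k/2,\qquad \phi(x_k)-\phi(x^*)\ge sD_k/2,$$

*and $(-1)^k(x_k-u)\ge0$ for all $u\in\{x_0,\dots,x_k,y_1,\dots,y_k\}$.*

(d) *For $2\le k<J$, $\phi'$ is $2\ell_k$-Lipschitz between $x_k$ and $x_{k+1}$. If $J<\infty$, it is $2\ell_{J-1}$-Lipschitz on $\mathbb R$.*

*Proof* We define the points first and the function afterwards. Put $p_2=s$, $D_2=\lambda_2s$ and, for $2\le k<J$,

$$p_{k+1}=\ell_k\gamma_kD_k,\qquad D_{k+1}=\lambda_{k+1}p_{k+1}-\gamma_kD_k=\big(\lambda_{k+1}-\ell_k^{-1}\big)p_{k+1}.$$

By (17), $\lambda_{k+1}\ell_k\ge2$. Hence $D_k\ge\frac12\lambda_kp_k>0$ for $2\le k\le J$. Using (17) again,

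$$p_{k+1}\ge(k+1)^2p_k,\qquad D_{k+1}\ge\tfrac12\lambda_{k+1}\ell_k\gamma_kD_k\ge4D_k.\tag{18}$$

Set $x_0=y_1=0$, $x_1=y_2=\lambda_1s$ and, for $2\le k\le J$,

$$x_k=x_{k-1}+(-1)^kD_k,\qquad y_{k+1}=x_k+(-1)^k\gamma_kD_k.$$

These points satisfy the extrapolation formula in (1), and

$$x_k-y_k=(-1)^k\lambda_kp_k,\qquad 2\le k\le J.\tag{19}$$

Write $\hat y_2=x_0$, and $\hat y_k=y_k$ for $k\ge3$. Then $0<(-1)^k(x_k-\hat y_k)\le2D_k$, where the case $k=2$ uses $\lambda_1\le\lambda_2$. With (18), this gives

$$(-1)^{k+1}(x_{k+1}-\hat y_k)\ge D_{k+1}-2D_k\ge D_{k+1}/2,\qquad 2\le k<J.\tag{20}$$

Consequently the following points, taken with indices at most $J$, are ordered as

$$\cdots<x_5<y_4<x_3<x_0<x_2<y_3<x_4<y_5<\cdots.\tag{21}$$

If $J=\infty$, they are unbounded in both directions.

At these points prescribe

$$\phi'(x_0)=\phi'(x_2)=-s,\qquad \phi'(y_k)=(-1)^{k+1}p_k,\qquad \phi'(x_k)=(-1)^k\frac{p_k}{k^2}\quad(3\le k\le J).$$

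Interpolate linearly, extend by constants beyond the extreme points if $J<\infty$, and let $\phi$ be a primitive. By (18), the prescribed values are nondecreasing in the order (21), so $\phi$ is convex. By (19) and $x_1=\lambda_1s$, the points are the iterates of (1) through step $J$. Substitution in (2) gives the quotients in (a). The last claim of (a) follows from $p_k/k^2\ge p_{k-1}\ge s$.

The only zero $x^*$ of $\phi'$ lies in $]x_2,y_3[$, where the slope of $\phi'$ is at least $\ell_2$. Thus $\phi$ is strongly convex near $x^*$, and $0<x^*-x_2\le s/\ell_2\le D_2$. Since $x_2\le2D_2$, this and (18) prove (b).

For $k\ge3$, the point $\hat y_{k-1}$ lies between $x^*$ and $x_k$, and $|\phi'|\ge s$ between $\hat y_{k-1}$ and $x_k$. Hence (c) follows from (20) and (21).

It remains to bound the slopes of $\phi'$. Let $2\le j<J$. Between $x_j$ and $y_{j+1}$, the slope is at most $2p_{j+1}/(\gamma_jD_j)=2\ell_j$. Between $\hat y_j$ and $x_{j+1}$, the two prescribed values have the same sign, so by (20) the slope is at most

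$$2p_{j+1}/D_{j+1}\le4/\lambda_{j+1}\le2\ell_j.$$

Elsewhere the slope is zero. Only pieces with $j\le k$ occur between $x_k$ and $x_{k+1}$, which proves (d). □

We now specialize the lemma to Algorithm 1. Given $s$ and $\lambda_1$, perform two steps from the origin on the linear function with slope $-s$ in the first coordinate. This determines $\lambda_1\le\lambda_2\le\lambda_3\le P\lambda_1$. Continue with

$$\lambda_{k+1}=\frac{\mu_1\lambda_k}{1+k^{-2}},\qquad k\ge3,$$

and compute $\gamma_k$ from (5) or (6). If (17) holds, then Lemma 4.1(a) and induction show that Algorithm 1, applied to $\phi$, generates exactly these $\lambda_{k+1}$ and $\gamma_k$ for $k\le J$.

Since $\prod_{k\ge3}(1+k^{-2})<2$, and by Lemma 2.2(d),

$$\lambda_k\ge\tfrac12\lambda_1\mu_1^k,\qquad \gamma_k\ge\gamma_*\qquad(k\ge2).\tag{22}$$

Therefore (17) follows from the condition

$$\gamma_*\lambda_1\ell_k\mu_1^{k+1}\ge16(k+1)^2,\qquad2\le k<J,\tag{23}$$

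and in that case

$$D_{k+1}\ge\tfrac14\gamma_*\lambda_1\ell_k\mu_1^{k+1}D_k,\qquad 2\le k<J.\tag{24}$$

### 4.2 Sharpness of the convergence rate

A large excursion need not by itself cause slow convergence. We add a second variable, so that the last long step enters a region of very small slope. Following a phase of growth by a flat region is the plan of the lower bound in [14]. The use of a Huber function as a slow instance is familiar from Drori and Teboulle [3].

**Theorem 4.1** *There are constants $\kappa_0$ and $C$, depending only on $\mu_0,\mu_1,P,a$, with the following property. Let $\lambda_1,L_f,R>0$ satisfy $\kappa=\lambda_1L_f\ge\kappa_0$, and let $N\ge1+(\ln\kappa)/b$ be an integer. Then there is $f:\mathbb R^2\to\mathbb R$ satisfying* (B′), *strongly convex near its unique minimizer $x^*$, and there is $x_0$ with $\|x_0-x^*\|\le R$, such that Algorithm 1 with $g=0$ satisfies*

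$$F(x_N)-F^*\ge\Delta:=\kappa^{\frac{\ln\kappa}b-C}\,\frac{L_fR^2}{N^2}\tag{25}$$

*and*

$$\min_{0\le k\le N}F(x_k)-F^*\ge\min\Big\{\Delta,\ \frac{L_fR^2}{18P^2\kappa^2}\Big\}.\tag{26}$$

*Proof* Put $\ell_k=\ell=L_f/4$ and $s=R/(3P\lambda_1)$. Let $J$ be the largest positive integer such that

$$\gamma_*\kappa\mu_1^J\ge64J^2.$$

For large $\kappa$, this integer exists, $J\ge3$, and (23) holds. The defining inequality and the maximality of $J$ give

$$0\le\ln\kappa-bJ\le C\ln\ln\kappa.$$

In particular, $J+1\le N$.

Let $\phi$ be the function of Lemma 4.1. Denote its minimizer by $u^*$ and its $J$th iterate by $\bar u$. We have $R/(3P)\le D_2\le R/3$, so $|u^*|\le R$. By (24),

$$\begin{aligned}\ln\frac{D_J}{D_2}&\ge\sum_{k=3}^J(\ln\kappa-bk-C)\ge J\ln\kappa-\frac{bJ^2}2-C\ln\kappa\\&=\frac{(\ln\kappa)^2-(\ln\kappa-bJ)^2}{2b}-C\ln\kappa\ge\frac{(\ln\kappa)^2}{2b}-C\ln\kappa.\end{aligned}$$

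Define

$$W=\lambda_{J+1}\ell\gamma_JD_J,\qquad \sigma=\frac{W}{P^2\lambda_1N^2}.$$

By (22) and the choice of $J$, we have $W\ge\frac18\gamma_*\kappa\mu_1^{J+1}D_J\ge\mu_1D_J$. Hence

$$W\ge\kappa^{\frac{\ln\kappa}{2b}-C}R.\tag{27}$$

Let $h(w)=\max_{|q|\le\sigma}\{qw-q^2/(4\ell)\}$. This Huber function is convex and nonnegative, and it equals $\ell w^2$ near $0$. Its derivative is $2\ell$-Lipschitz and satisfies $|h'|\le\sigma$. Set

$$f(u,w)=\phi(u)+h(w)+\frac\ell2\Big(\max\big\{0,\,(-1)^J(u-\bar u)-w\big\}\Big)^2,\qquad x_0=(0,0).\tag{28}$$

The function $\phi(u)+h(w)$ and the last term of (28) are both convex with $2\ell$-Lipschitz gradient. Thus (B′) holds with $4\ell=L_f$. By Lemma 4.1(c), the last term vanishes near $x^*=(u^*,0)$. It follows that $x^*$ is the unique minimizer, that $f$ is strongly convex near it, and that

$$f(u,w)-F^*\ge h(w)\qquad\text{for all }(u,w).\tag{29}$$

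Again by Lemma 4.1(c), the gradient of the last term vanishes at all points used in the first $J$ steps. These steps therefore stay on the axis $w=0$ and coincide with the steps for $\phi$. For $0\le k\le J$, Lemma 4.1(a) gives

$$F(x_k)-F^*\ge\frac{\|\nabla f(x_k)\|^2}{2L_f}\ge\frac{s^2}{2L_f}=\frac{L_fR^2}{18P^2\kappa^2}.\tag{30}$$

Let $w_k$ be the second coordinate of $x_k$. At $y_{J+1}=(\bar u+(-1)^J\gamma_JD_J,0)$, we have $\partial_wf=-\ell\gamma_JD_J$. Hence $w_J=0$ and $w_{J+1}=W$.

For later indices, $\lambda_k$ and $\gamma_k$ denote the values actually generated on (28). Since $\partial_wf\le\sigma$ everywhere and $\lambda_k\le P\lambda_1$,

$$w_{k+1}-w_k\ge\gamma_k(w_k-w_{k-1})-P\lambda_1\sigma,\qquad k\ge J+1.$$

By Lemma 2.2(c), every product of consecutive $\gamma_k$ lies in $[0,P]$. As $w_{J+1}-w_J>0$, iteration gives $w_{k+1}-w_k\ge-P^2\lambda_1\sigma(k-J)$. Therefore

$$w_k\ge W-\tfrac12P^2\lambda_1\sigma N^2=W/2,\qquad J+1\le k\le N.$$

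Also $\sigma/(4\ell)=W/(P^2\kappa N^2)\le W/4$. For these $k$, (29) yields

$$F(x_k)-F^*\ge\sigma w_k-\frac{\sigma^2}{4\ell}\ge\frac{\sigma W}4=\frac{L_fW^2}{4P^2\kappa N^2}.$$

Together with (27) and (30), this proves (25) and (26). □

Theorems 3.1 and 4.1 establish (3). They also determine the iteration complexity.

**Corollary 4.1** *Let $\mathcal N(\varepsilon)$ be the supremum of $\min\{k:F(x_k)-F^*\le\varepsilon\}$ over all problems satisfying* (A), (B′), (C) *and all $x_0$ with $\|x_0-x^*\|\le R$. For sufficiently large $\kappa$ and $0<\varepsilon\le\kappa^{-3}L_fR^2$,*

$$\kappa^{\frac{\ln\kappa}{2b}-C}\sqrt{\frac{L_fR^2}\varepsilon}\le\mathcal N(\varepsilon)\le\kappa^{\frac{\ln\kappa}{2b}+C}\sqrt{\frac{L_fR^2}\varepsilon}.$$

*Proof* The upper bound follows from (16). For the lower bound, take $C$ from (25), and let $N$ be the integer part of

$$\tfrac12\Big(\kappa^{\frac{\ln\kappa}b-C}L_fR^2/\varepsilon\Big)^{1/2}.$$

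For large $\kappa$, we have $N\ge1+(\ln\kappa)/b$, and both entries of the minimum in (26) exceed $\varepsilon$. Thus $\mathcal N(\varepsilon)>N$. □

**Remark 4.1** The function (28) is affine along the first two steps. A backtracking search at the first iteration would therefore accept $\lambda_1$ and leave the run unchanged.

### 4.3 Other stepsize rules based on the secant quotient

The quotients in Lemma 4.1 do not depend on $L_f$. For this reason, changing the formula (4) does not restore a polynomial bound.

**Theorem 4.2** *In Algorithm 1, replace* (4) *by $\lambda_{k+1}=\lambda_k\Psi_k(\theta_1,\dots,\theta_k)$, where the $\Psi_k$ are fixed positive functions and $\Psi_1(0)\ge1$. For every integer $m\ge1$, there are $c_m,\kappa_m>0$ with the following property. Whenever $\kappa=\lambda_1L_f\ge\kappa_m$, there are a one-dimensional problem satisfying* (B′) *and* (C), *with $g=0$, and a point $x_0\neq x^*$ such that*

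$$F(x_{m+3})-F^*\ge c_m\kappa^mL_f|x_0-x^*|^2.$$

*Proof* Put $J=m+3$, and insert $\theta_1=\theta_2=0$ and $\theta_k=1+k^{-2}$, $k\ge3$, into the rule. The resulting numbers $\lambda_k/\lambda_1$ and $\gamma_k$, $2\le k\le J$, are positive and independent of $\lambda_1$ and $L_f$. Moreover, $\lambda_2\ge\lambda_1$.

Take $s=1$ and $\ell_k=L_f/2$. Then (17) holds for large $\kappa$. By Lemma 4.1(a), the rule generates these parameters on $\phi$, and by Lemma 4.1(d), $\phi'$ is $L_f$-Lipschitz. Lemma 4.1(b) gives $D_J\ge c\kappa^{J-2}D_2$ with $c>0$ independent of $\kappa$. Hence Lemma 4.1(c) yields

$$F(x_J)-F^*\ge\frac{D_2D_J}{2\lambda_2}\ge\frac{c\lambda_1}{2\lambda_2}\,\kappa^{J-3}L_fD_2^2.$$

Since $|x_0-x^*|\le3D_2$, the claim follows. □

## 5 The convergence results under a locally Lipschitz gradient

Adaptive methods such as those in [8] converge when $\nabla f$ is only locally Lipschitz continuous. For NMS, a failed step may carry the iterate into a region of higher curvature and so cause another failure. We show that the outcome is decided on the following scale.

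**Assumption 5.1** (*Growth condition with parameter $c\ge0$*) There is $M>0$ such that, for every $r\ge1$, $\nabla f$ is Lipschitz continuous on $\mathbb B(r)$ with constant $M\exp(c\sqrt{\ln r})$.

The case $c=0$ is (B′). For $c>0$, the permitted growth is faster than every power of $\ln r$ and slower than every positive power of $r$.

**Theorem 5.1** *Let $0<\mu_1<\mu_0\le\frac12$ and $b=\ln(1/\mu_1)$.*

(a) *If Assumption 5.1 holds with $c<\sqrt{8b}$, then every run of Algorithm 1 has finitely many failed steps. Its iterates are bounded, and $F(x_k)-F^*=O(1/k^2)$.*

(b) *For every $\lambda_1>0$, there is a convex function $f:\mathbb R\to\mathbb R$, with a unique minimizer $x^*$, that satisfies Assumption 5.1 with $c=\sqrt{8b}$ and for which Algorithm 1 with $g=0$ and $x_0=0$ gives*

$$|x_k-x^*|\ge e^{bk^2/2}\quad(k\ge3),\qquad F(x_k)\to+\infty.$$

*Proof* (a) We may assume $c>0$. Take $L(r)=M\exp(c\sqrt{\ln r})$ for $r\ge1$ and $L(r)=M$ for $r<1$. Suppose that there are infinitely many failed steps $k_1<k_2<\cdots$, and put $\tau_j=S_{k_j}$. By Lemma 2.1, $\tau_j$ increases strictly to $+\infty$. Below, $M_1,\dots,M_4$ are constants that may depend on the run but not on $j$.

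Both $x_{k_j}$ and $y_{k_j}$ lie in $\mathbb B(\rho_{k_j})$. Hence (4) and (7) give

$$\frac{\mu_1}{L(\rho_{k_j})}\le\lambda_{k_j+1}\le P\lambda_1e^{-\tau_j}.$$

It follows that $\rho_{k_j}\to\infty$. For large $j$, put $q_j=\sqrt{\ln\rho_{k_j}}$. The last display becomes

$$\tau_j\le cq_j+M_1.\tag{31}$$

Neither $\rho_k$ nor $S_k$ changes between failed steps, and $\sqrt{\ln(2\rho_{k_j})}\le q_j+1$. By (7) and then (31),

$$K_{k_{j+1}}\le\ln\big(1+M_2e^{cq_j-\tau_j}\big)\le cq_j-\tau_j+M_3.$$

Apply Lemma 3.3 at step $k_{j+1}$, where $\delta_{k_{j+1}}=\tau_{j+1}-\tau_j$. We obtain

$$2q_j(q_{j+1}-q_j)\le q_{j+1}^2-q_j^2\le\frac{\tau_{j+1}-\tau_j}{b}\,(cq_j-\tau_j+M_4),$$

and therefore

$$\frac{q_{j+1}-q_j}{\tau_{j+1}-\tau_j}\le\frac1{2b}\Big(c-\frac{\tau_j}{q_j}+\frac{M_4}{q_j}\Big).\tag{32}$$

Let $\omega=\limsup_jq_j/\tau_j$. By (31), $\omega\ge1/c>0$. The Stolz–Cesàro inequality states that

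$$\omega\le\limsup_{j\to\infty}\frac{q_{j+1}-q_j}{\tau_{j+1}-\tau_j}.$$

With (32), it first shows that $\omega\le c/(2b)<\infty$. Since $\liminf_j\tau_j/q_j=1/\omega$, it then gives $\omega\le(c-1/\omega)/(2b)$. Consequently,

$$c\ge2b\omega+\frac1\omega\ge\sqrt{8b},$$

which is a contradiction.

Thus $\mathcal U$ is finite. The sequence $\{\rho_k\}$ is eventually constant, and $\{\lambda_k\}$ is eventually nondecreasing, so $\inf_k\lambda_k>0$. Lemmas 3.1 and 2.2(b) give the remaining claims.

(b) Use the construction of Sect. 4.1 with

$$J=\infty,\qquad s=2e^{2b}/\lambda_1,\qquad \ell_k=\ell_0e^{2bk}.$$

Condition (23) reads $\gamma_*\lambda_1\ell_0e^{b(k-1)}\ge16(k+1)^2$. Choose $\ell_0$ so large that this holds for all $k\ge2$ and that $\gamma_*\lambda_1\ell_0\ge4e^{2b}$. Then (24) gives $D_{k+1}\ge e^{b(k+1)}D_k$. Since $D_2\ge2e^{2b}$, induction yields $D_k\ge2e^{bk^2/2}$. Lemma 4.1(c) now proves both divergence claims for $f=\phi$.

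It remains to check the growth condition. Given $r\ge1$, let $k\ge3$ be the smallest integer with $e^{bk^2/2}\ge r$. Then $k\le3+\sqrt{2(\ln r)/b}$. The points $x_k$ and $x_{k+1}$ lie on opposite sides of $x^*$, each at distance at least $r$ from it. By Lemma 4.1(d), $\phi'$ is Lipschitz continuous on $\mathbb B(r)$ with constant

$$2\ell_k\le2\ell_0e^{6b}\exp\big(\sqrt{8b\ln r}\big).$$

This is Assumption 5.1 with $c=\sqrt{8b}$. □

**Remark 5.1** For the value $\mu_1=0.45$ used in [7] for non-quadratic problems, the threshold is $\sqrt{8b}\approx2.53$. For every admissible $\mu_1$, the example in (b) has local Lipschitz constants $O(r^\epsilon)$ for all $\epsilon>0$. By (19), it also satisfies $(y_k-x_k)(x_k-x_{k-1})<0$ at every step, so the gradient restart test of O'Donoghue and Candès [10] is never triggered. We make no claim about variants that also restart at fixed intervals.

## 6 Conclusion

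We have quantified the cost of keeping the steps that fail the test of NMS. On convex problems with Lipschitz gradient, the worst-case constant in the $O(1/k^2)$ rate of FISTA_NMS and MFISTA_NMS is $\kappa^{(\ln\kappa)/b+O(1)}$ as $\kappa=\lambda_1L_f\to\infty$ with the other parameters fixed. Backtracking avoids this factor with $O(\ln\kappa)$ rejected trials. The factor is polynomial when $f$ is quadratic, and it remains superpolynomial on general convex functions for every secant rule covered by Theorem 4.2. The same one-step estimate and the same construction give the exact threshold $c=\sqrt{8b}$ for local Lipschitz constants of order $\exp(c\sqrt{\ln r})$. These are worst-case results, and they are consistent with the asymptotic theorems and the experiments in [7]. We have not determined the best polynomial exponent in the quadratic case.
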